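# Targeted De-anonymization of Heterogeneous Random Graphs with Polylogarithmically Many Queries

Claude

*Autonomous unpublished manuscript*

**Abstract** Provable de-anonymization algorithms for power-law networks take the whole anonymized graph as input. We ask how many of its friend lists must be requested in order to find one given user. For two subsamples of an $n$-vertex Chung–Lu graph with exponent $2<\beta<3$ and $n^\varepsilon$ seed nodes, the answer is $(\log n)^{\kappa+o(1)}$ per user, after a one-time cost of $\mathcal O(\log n)$. Here $\kappa=\log\lambda/\log\frac1{\beta-2}$, and $\lambda$ is the value of an explicit stopping problem. The matching lower bound holds even with $n^{1-\varepsilon}$ seeds, after $n^{1-\varepsilon}$ free queries, and amortized over $n^{1-\varepsilon}$ users. It requires that the anonymized graph omits some constant fraction of the vertices or edges. Without subsampling, we show that the optimal exponent drops to $\kappa/(1+\kappa)<1$.

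**Keywords** Social networks · Query complexity · Network privacy

## 1 Introduction

Suppose that the operator of a social network $G_1$ wants to find one particular customer on a rival network $G_2$. The rival releases no data set. It offers an API that takes a pseudonymous account and returns the pseudonyms of its friends, and it limits the number of calls. If the operator could download all of $G_2$, the algorithm of Bringmann, Friedrich and Krohmer [5] would identify most users. But the operator wants only one user, and does not know where in $G_2$ to look. We determine how many calls this takes.

### 1.1 Model

We use the model of [5] with constant parameters. An underlying Chung–Lu graph $G$ has power-law exponent $2<\beta<3$ and average degree $\Theta(\delta)$. For $i=1,2$, the graph $G_i$ keeps each vertex with probability $\sigma_i$ and each edge between kept vertices with probability $\rho_i$. Vertices present in both graphs are *identifiable*. Every vertex $v$ of $G_2$ carries a random pseudonym $\pi(v)$.

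The algorithm knows $G_1$ and the pseudonyms of the *seeds*, which are the identifiable vertices of highest weight. A *query* returns either the complete neighbor list of a given pseudonym or the pseudonym of a random vertex of $G_2$. We count queries, regardless of the length of the answers. A *target* is a uniformly random vertex $t$, and the task is to output $\pi(t)$. The algorithm may also give up.

### 1.2 Theoretical Results

Toss a coin with success probability $\rho_2$, and let $J$ be the time of the second success. Put

$$e_k=(1-\sigma_2)k+\sigma_2\,\mathbb E[\min\{J,k\}],\qquad f_k=\sigma_2\Pr[J\le k],$$

$$\lambda=\inf_{k\ge2}\frac{e_k}{f_k},\qquad \kappa=\frac{\log\lambda}{\log\frac1{\beta-2}}.$$

For example, $\lambda=2/\rho_2$ if $\sigma_2=1$, and $\lambda=2/\sigma_2$ if $\rho_2=1$. The experimental parameters of [5], namely $\beta=2.5$, $\rho_2=0.5$ and $\sigma_2=0.85$, give $\kappa\approx2.43$.

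Our success probability is a constant $\zeta$ defined in Sect. 3.2. It is positive for all parameters. For large $\rho_1\rho_2\sigma_1\sigma_2\delta$ it is $1-\exp(-\Omega(\rho_1\rho_2\sigma_1\sigma_2\delta))$, which is the form of the guarantee that [5] obtains from the whole graph.

**Theorem 1** *Let $0<\varepsilon<1$. Given $n^\varepsilon$ seeds, there is an algorithm that makes $\mathcal O(\log n)$ queries before seeing the target $t$ and at most $(\log n)^{\kappa+\varepsilon}$ queries afterwards. It outputs a wrong pseudonym with probability $o(1)$. Conditioned on $t$ being identifiable, it outputs $\pi(t)$ with probability at least $\zeta-\varepsilon$ for large $n$.*

The exponent is optimal, even for much stronger attackers.

**Theorem 2** *Let $\rho_2\sigma_2<1$ and $\varepsilon>0$. Consider an algorithm that knows $G$, $G_1$ and $n^{1-\varepsilon}$ seeds, and makes at most $n^{1-\varepsilon}$ queries in advance. It then receives $g$ independent targets, where $1\le g\le n^{1-\varepsilon}$, and makes at most $g(\log n)^{\kappa-\varepsilon}$ further queries. The expected number of targets it identifies is $o(g)$.*

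One might expect the assumption $\rho_2\sigma_2<1$ to be technical. In fact, the exponent is discontinuous.

**Theorem 3** *Let $\rho_2=\sigma_2=1$ and*

$$\kappa_0=\frac{\kappa}{1+\kappa}=\frac{\log 2}{\log\frac2{\beta-2}}.$$

*Then Theorem 2 holds with $\kappa_0$ in place of $\kappa$. If also $\rho_1=\sigma_1=1$, the guarantees of Theorem 1 can be achieved with $(\log n)^{\kappa_0+\varepsilon}$ queries in total.*

At $\beta=2.5$, a network that has only been relabeled thus gives a user away after $(\log n)^{1/2+o(1)}$ calls. Deleting any constant fraction of its edges raises the exponent above $1$.

### 1.3 Algorithm Description

The list of one high-degree friend of a vertex $u$ is too long to search for $u$. The lists of two friends, however, typically intersect in $u$ alone. We therefore find friends of $u$ recursively until two of their lists meet. Since $u$ may be missing from $G_2$, we abandon it after $k$ lists. An attempt uses at most $e_k$ lists on average and succeeds with probability about $f_k$, so each level of the recursion costs a factor of about $\lambda$.

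A vertex of weight $w$ has friends of weight nearly $w^{1/(\beta-2)}$. Hence the recursion reaches the seeds after about $\log\log n/\log\frac1{\beta-2}$ levels, which explains $\kappa$.

Without subsampling there is a shortcut. The lower levels can be replaced by a long path of low-degree vertices, which we follow by reading degrees. With subsampling, such a path survives only with exponentially small probability.

### 1.4 Related Work

Seeded de-anonymization was demonstrated by Narayanan and Shmatikov [12] and analyzed on scale-free models in [5,6,10]. Yu, Xu and Lin [20] need only polylogarithmically many random seeds when the maximum degree is $\Theta(\sqrt n)$. Seedless matching of inhomogeneous graphs is studied in [8,15,17]. All these results take both graphs in full. We are not aware of earlier polylogarithmic upper bounds, or of lower bounds, for finding a target with list queries. Our error guarantee is per target, whereas [5] avoids errors on all vertices simultaneously.

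The closest task is the vertex nomination problem of Patsolic et al. [14]. They rank candidates for one vertex using seeds in its vicinity, and evaluate the method on simulated and real data. Wang and Ying [18] align an observed tree with a known network. This is the reverse direction, since the anonymous vertices have already been located. In active de-anonymization [16], queries concern the group memberships of a victim. Limited access to a single network is studied in [3,4,9].

Several ingredients of our proofs have precedents. Matching a vertex through a few matched neighbors is the rule of percolation graph matching [19]. Doubly exponential weight layers come from the study of distances in power-law graphs [7,13]. The ratio defining $\lambda$ is the optimal restart cost of Luby, Sinclair and Zuckerman [11]. Angel et al. [2] showed that reaching the root of a faulty tree from its leaves is expensive. Lemma 9 extends this idea to a setting where faults are hidden until two intact edges meet.

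### 1.5 Organization

Section 2 fixes notation, and Sect. 3 describes the graph around the target. Section 4 proves Theorem 1. Section 5 gives the faster algorithm for graphs without subsampling. Section 6 proves both lower bounds.

## 2 Preliminaries

An event holds *a.a.s.* if it has probability $1-o(1)$. Hidden constants may depend on the model parameters and on $\varepsilon$. The algorithms know $n$ and the model parameters, but not the individual weights.

### 2.1 Graph Model

Fix $\delta>0$ and $\rho_i,\sigma_i\in(0,1]$. Let

$$\tau=\beta-2,\qquad a=1/\tau,\qquad \theta=\frac{\beta-2}{\beta-1}<\frac12 .$$

Note that $1-\theta=a\theta$ and $(1-\theta)(1-\tau)=1-2\theta$. Vertex $i\in V=[n]$ has weight $w_i=\delta(n/i)^{1-\theta}$, and $W=\sum_iw_i=\Theta(n)$. The graph $G$ contains each edge $uv$ independently with probability $\min\{w_uw_v/W,1\}$. We write $V_i$ for the vertex set of $G_i$, and $\deg$ and $\deg_1$ for degrees in $G$ and $G_1$.

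We use three scales,

$$K=(\log n)^{2\kappa+2},\qquad M=\exp\frac{\log n}{(\log\log n)^3},\qquad N=\exp\frac{\log n}{\log\log n}.$$

A vertex is *heavy* if its weight exceeds $K$, and *light* otherwise.

### 2.2 Queries

Abbreviate $\rho=\rho_2$, $\sigma=\sigma_2$ and $s=\rho\sigma$. The graph $G_2$ is given by independent *bits* $X_v\sim\mathrm{Ber}(\sigma)$ and $Y_{uv}\sim\mathrm{Ber}(\rho)$. A vertex $v$ lies in $V_2$ if $X_v=1$. An edge $uv$ of $G$ is *live*, that is, present in $G_2$, if $X_uX_vY_{uv}=1$.

Pseudonyms are independent and uniform in $[0,1]$. A *list query* of $\pi(v)$ returns the set of pseudonyms of the neighbors of $v$ in $G_2$. We also call this a query of $v$. A *jump* returns the pseudonym of a uniform vertex of $V_2$. Jumps take the place of trying an unseen label in the randomly permuted graph of [5].

Wald's identity gives $\rho\,\mathbb E[\min\{J,k\}]\ge2\Pr[J\le k]$. Hence

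$$\lambda\ge2/s. \tag{1}$$

### 2.3 Weights and Degrees

Let $L(z)=\{v: z\le w_v<2z\}$.

**Lemma 1** *For $\delta\le z\le w_1/2$ we have*

$$\sum_{v\in L(z)}\frac{w_v}W=\Theta(z^{-\tau}),\qquad \sum_{w_v\ge z}\frac{w_v}W=\mathcal O(z^{-\tau}),\qquad \sum_{w_v\le z}\frac{w_v^2}W=\mathcal O(z^{1-\tau}).$$

*Moreover, $\sum_vw_v^2/W^2=\mathcal O(n^{-2\theta})$. A.a.s. every $v$ has $\deg(v)\le2\max\{w_v,K\}$, and every heavy $v\in V_1$ has $\deg_1(v)\ge\rho_1\sigma_1w_v/2$.*

*Proof* Exactly $\lfloor n(\delta/z)^{1+\tau}\rfloor$ vertices have weight at least $z$. Summing over dyadic ranges gives the four sums. The expected degree of $v$ is $(1-o(1))w_v$ by [5, Lemma 2]. Since $K\ge\log^2n$, the degree bounds follow from Chernoff and union bounds. □

## 3 The Neighborhood of the Target

### 3.1 Zones

A path in $G$ is *slim* if the product of $\max\{w_v,K\}$ over its vertices is at most $N$. Such a path has fewer than $\log N$ vertices. The *zone* $Z(v)$ consists of the endpoints of slim paths starting at $v$. Note that $u\in Z(v)$ if and only if $v\in Z(u)$.

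**Lemma 2** *A.a.s. the following hold.*

1. *Every zone has at most $N^3$ vertices.*
2. *$Z(t)$ induces a tree in $G$, and no vertex outside $Z(t)$ has two neighbors in it.*

*Proof* For the first claim, assume the degree bounds of Lemma 1. A simple random walk from $v$ follows a given slim path with $i$ edges with probability at least $2^{-i}/N\ge N^{-2}$. So at most $N^2$ slim paths of each length start at $v$.

For the second claim, span $Z(t)$ by a tree of paths of minimum product from $t$. If the claim fails, then two of these paths end in distinct vertices that are joined by an additional edge or have an additional common neighbor.

The union of two such paths has at most $\log^3n$ possible shapes. Orient its edges away from $t$. The product of the weights of their tails is at most $N^2$, so a given labeled copy is present with probability at most $N^2\prod_{v\ne t}(w_v/W)$. The sum over all labelings is at most $N^2$. The additional connection has probability at most $N^2(1/W+\sum_vw_v^2/W^2)$. The total is $n^{-2\theta+o(1)}$. □

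### 3.2 The Branching Process

Consider the branching process whose root has type $t$ and in which a vertex of type $u$ has $\mathrm{Po}(w_u)$ children. Each child independently has type $v$ with probability $w_v/W$. To *expand* a vertex means to reveal its neighbors. The following coupling is standard, see [13].

**Lemma 3** *An exploration of $G$ from $t$ can be coupled with the same exploration of the branching process so that a.a.s. they agree as long as the expanded vertices have total weight at most $N$.*

*Proof* A vertex of type $u$ has independent $\mathrm{Po}(w_uw_v/W)$ numbers of children of the types $v$. Coupling these with the edge indicators costs at most $(w_uw_v/W)^2$ per pair, and $\mathcal O(N^2n^{-2\theta})$ in total. The explorations then agree until a type repeats. Children of type $v$ arrive as a Poisson process of rate $w_v/W$ in the expanded weight. So a repetition has probability at most $\sum_v(Nw_v/W)^2+Nw_t/W=o(1)$. □

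As $n\to\infty$, the weight of the root converges in law to $U$, and every other weight to $U^*$, where

$$\Pr[U>x]=(\delta/x)^{1+\tau},\qquad \Pr[U^*>x]=(\delta/x)^\tau\qquad(x\ge\delta).$$

The limiting tree is locally finite. Hence, for fixed $\ell$, a.a.s.

$$\text{the ball of radius $2\ell$ around $t$ in $G$ has at most $\log\log n$ vertices, all light.} \tag{2}$$

In particular, this ball lies in $Z(t)$.

Passing to $G_1\cap G_2$ keeps each child with probability $\nu=\rho_1\rho_2\sigma_1\sigma_2$. A kept child has infinitely many kept descendants with probability $\xi$, the largest solution of $\xi=1-\mathbb E[e^{-\nu\xi U^*}]$. We have $\xi>0$ because $\mathbb E[U^*]=\infty$. Define

$$\zeta=\Pr[\mathrm{Po}(\nu\xi U)\ge2],$$

the probability that two branches at the root are infinite. If $\nu\delta\ge2$, then $\xi\ge1/2$, and so $\zeta\ge1-(1+\nu\delta/2)e^{-\nu\delta/2}$.

A *fork of depth $\ell$* consists of two paths of length $\ell$ in $G_1\cap G_2$ that start at $t$ and are otherwise disjoint.

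**Lemma 4** *For all constants $x,\gamma>0$ there is an $\ell$ with the following property. Given that $t$ is identifiable, with probability at least $\zeta-\gamma-o(1)$ there is a fork of depth $\ell$ whose ends have weight at least $x$. Without subsampling, we may instead require degrees in $[\Delta,2\Delta]$, for any fixed integer $\Delta\ge1$.*

*Proof* In the limiting process, the generation sizes of an infinite branch tend to infinity almost surely. Given the size of a generation, its vertices have the required property independently with a fixed positive probability. Choose $\ell$ large and apply Lemma 3. □

## 4 Search Phase

Fix $b$ with $\max\{1,(1-\varepsilon)a\}<b<a$, an integer $k\ge2$, and $0<\gamma\le\varepsilon/10$, such that

$$\lambda':=\frac{e_k}{(1-\gamma)f_k}\le b^{\kappa+\varepsilon/2}. \tag{3}$$

This is possible because $\lambda=a^\kappa$. Define weights $z_0<\dots<z_D$ by

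$$z_D=\delta n^{(1-\varepsilon)(1-\theta)},\qquad z_j=z_{j-1}^{\,b},$$

where $D$ is chosen so that $z\le z_0<z^b$ for a large constant $z$. Then $b^D=\Theta(\log n)$. Since $1-\theta=a\theta$ and $b>(1-\varepsilon)a$, we have $z_{D-1}=\Theta(n^{\theta-\eta})$ for some $\eta>0$.

All identifiable vertices of $L(z_D)$ are seeds, and a.a.s. all seeds have weight $\Omega(z_D)$. Further constants $r,m,z,\ell$ are chosen below, in this order.

### 4.1 The Intersection Test

Vertices of very large weight occur in many long lists, so we filter them out. Let $h=\lceil C\log n\rceil$ for a large constant $C$. The *guards* are the $h$ seeds of largest degree in $G_1$. We query them once and let $B$ be the set of pseudonyms that occur in at least $\rho h/2$ of their lists.

**Lemma 5** *There is a constant $r$ such that a.a.s. the following hold, for any fixed hidden constants.*

1. *$B$ contains $\pi(v)$ for every $v\in V_2$ with $w_v\ge n^\theta\log n$.*
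2. *$B$ contains no $\pi(v)$ with $w_v=\mathcal O(z_{D-1})$.*
3. *No two vertices of weight at most $n^\theta\log n$ have $r$ common neighbors of weight $\mathcal O(z_D)$ in $G$.*

*Without subsampling, a large constant $h$ suffices.*

*Proof* A.a.s. there are $h$ seeds among the first $\mathcal O(h)$ vertices. By the degree bounds, the guards also have index $\mathcal O(h)$. If $w_v\ge n^\theta\log n$ and $u\neq v$ is a guard, then $w_uw_v/W=\Omega(h^{\theta-1}\log n)>1$. So $v$ is adjacent in $G$ to all guards other than itself. A Chernoff bound for the bits $Y_{uv}$ proves the first claim, which is immediate if $\rho=1$.

A sum of independent indicators with mean $\mu\le1$ reaches $x$ with probability at most $\mu^x$. A vertex of weight $\mathcal O(z_{D-1})$ has $\mathcal O(hn^{-\eta})$ expected neighbors of index $\mathcal O(h)$. Taking $x=\rho h/2$ and a union bound proves the second claim.

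In the third claim, the expected number of common neighbors is at most

$$n^{2\theta}\log^2n\cdot\mathcal O(z_D^{1-\tau})/W=n^{-\varepsilon(1-2\theta)+o(1)}.$$

Any $r>3/(\varepsilon(1-2\theta))$ permits a union bound over all pairs. □

### 4.2 Plans

A *level-$i$ plan* for $v$ is a complete $m$-ary tree of depth $D-i$ that is a subgraph of $G_1$ and is rooted at $v$. Its vertices at depth $d$ are on *level* $i+d$. We require that the leaves are seeds, and that every vertex $u$ on level $j$ has $\deg_1(u)\le4\max\{z_j,K\}$. By Lemma 1, such a vertex has weight $\mathcal O(\max\{z_j,K\})$. We choose $m$ so that

$$\Pr\big[\mathrm{Bin}(m,\rho f_k/2)\ge\max\{k,r\}\big]\ge1-\gamma. \tag{4}$$

**Lemma 6** *Let $z$ be large enough. Let $F$ be a set of $n^{o(1)}$ vertices, and let $v\in F\cap V_1$ satisfy $z_i\le w_v\le\max\{2z_i,K\}$, where $i<D$. Suppose that only vertex pairs meeting $F\setminus\{v\}$ have been revealed. With probability at least $1-\gamma-o(1)$, a randomized linear-time search in $G_1$ finds a level-$i$ plan for $v$ that meets $F$ only in $v$.*

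*Proof* We use color coding [1], with the nodes of the abstract $m$-ary tree as colors. Give $v$ the color of the root. Independently give every vertex of $V_1\setminus F$ at most one color, choosing each node of depth $d\ge1$ with probability $(2m)^{-d}$. One bottom-up pass finds a plan that respects the colors, if there is one. The vertices of such a plan are automatically distinct.

For existence, we build a plan from the top, taking its level $j=i+d$ from $L(z_j)$. Each of these layers has $\Omega(n^\varepsilon)$ vertices, and $(2m)^D$ is polylogarithmic. So a.a.s. every color of depth $d$ is carried by an $\Omega((2m)^{-d})$ fraction of $L(z_j)$. For $j=D$ this remains true if we count only seeds.

A vertex placed on level $j-1$ therefore has $\Omega((2m)^{-d}z_{j-1}z_j^{-\tau})$ expected neighbors in $G_1$ that can fill a given child node. The relevant pairs have not been examined before, and

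$$z_{j-1}z_j^{-\tau}=z_{j-1}^{1-b\tau}\ge z^{(1-b\tau)b^{d-1}}.$$

The construction fails with probability at most

$$\sum_{d\ge1}m^d\exp\Big(-\Omega\big((2m)^{-d}z^{(1-b\tau)b^{d-1}}\big)\Big).$$

As $b\tau<1$, this is below $\gamma$ for large $z$. The degree conditions follow from Lemma 1. □

### 4.3 The Algorithm

Call a level $j<D$ *low* if $z_{j+1}\le M$, and *high* otherwise. There are $\mathcal O(\log\log\log n)$ high levels. The following procedure runs on a plan.

```
Algorithm 1  Find(u), for a vertex u on level j
  if j = D then return the pseudonym of the seed u
  for each child c of u do
      if Find(c) returns a pseudonym then query it and store the list
      if j is low and some x occurs in two stored lists then return x
      if j is high and some x ∉ B occurs in r stored lists then return x
      if j is low, u is not the root, and k lists are stored then fail
  fail
```

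Each call has its own store of lists. The complete algorithm is as follows.

```
Algorithm 2  Targeted de-anonymization
  F := ball of radius ℓ around t in G₁
  for each v at distance ℓ from t in G₁ do
      search for a level-0 plan for v that meets F only in v
      if a plan is found and Find(v) returns a pseudonym then
          explore G₂ up to distance ℓ from this pseudonym
  if some x is reached from two vertices v in different branches at t
      then output x, else give up
```

The algorithm also gives up if $t\notin V_1$ or if its query budget is exhausted.

### 4.4 Quality Analysis

We first show that the tests are exact on the events of Lemmas 1, 2 and 5 and of (2).

Let $u$ be on a low level. Then $u$ and its children are reached from $t$ through $\mathcal O(\log\log n)$ vertices of weight $\mathcal O(M)$, so they lie in $Z(t)$. By Lemma 2, the only common neighbor of two children is $u$.

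Now let $u$ be on a high level. If $\pi(v)\notin B$ occurs in the lists of $r$ children, then $v=u$ by parts 1 and 3 of Lemma 5. By part 2, the filter does not remove $\pi(u)$.

By induction, Find returns only correct pseudonyms. It returns $\pi(u)$ exactly when the edges from $u$ to two queried children are live, or to $r$ of them on a high level. We analyze the *ideal* procedure defined by this condition, which depends only on the bits of the plan.

Condition on $G$, $G_1$, the seeds and the plan. The seed set is determined by the vertices of weight $\Omega(z_D)$, while inner vertices of the plan have weight $\mathcal O(z_{D-1})$. So the bits of the inner vertices and of the edges of the plan keep their product distribution.

**Lemma 7** *On a level-$i$ plan with $i$ low, the ideal procedure makes at most $(\lambda')^{D-i}(\log\log n)^{\mathcal O(1)}$ queries in expectation. Given that the root lies in $V_2$, it succeeds with probability at least $1-\gamma$.*

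*Proof* Let $P_j$ be the success probability and $C_j$ the expected number of queries of a non-root call on level $j$. The calls on the children of $u$ are independent of each other, of $X_u$, and of the bits $Y_{uc}$.

We claim that $P_j\ge(1-\gamma)f_k$ for all $j$. Clearly $P_D=1$. Assume $P_{j+1}\ge f_k/2$. On a high level, (4) gives $P_j\ge(1-\gamma)\sigma\ge(1-\gamma)f_k$. On a low level, (4) shows that with probability at least $1-\gamma$ at least $k$ children would succeed if called. Given this, the call succeeds with probability $f_k$. This proves the claim. The root has no limit on its number of lists, so its success probability also follows from (4).

On high levels, $C_j\le m^{\mathcal O(\log\log\log n)}=(\log\log n)^{\mathcal O(1)}$. A non-root call on a low level stores at most $k$ lists if $X_u=0$. If $X_u=1$, the number is stochastically at most $\min\{J,k\}$. So it stores at most $e_k$ lists in expectation. Whether a child is called is independent of the outcome and cost of that call. Hence the expected number of children called is at most $e_k/P_{j+1}$, and

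$$C_j\le e_k\Big(\frac{C_{j+1}}{P_{j+1}}+1\Big),\qquad\text{so}\qquad \frac{C_j}{P_j}+2\le\lambda'\Big(\frac{C_{j+1}}{P_{j+1}}+2\Big).$$

Here we used $\lambda'\ge2$. Iterate, and note that the root costs at most $m(C_{i+1}+1)$. □

*Proof of Theorem 1* Choose $\ell$ by Lemma 4 with $x=z^b$. The guards cost $\mathcal O(\log n)$ queries.

By (2), we run at most $\log\log n$ plans, and the final explorations cost at most $(\log\log n)^2$ queries. By (3), we have $(\lambda')^D=\mathcal O((\log n)^{\kappa+\varepsilon/2})$. Lemma 7 and Markov's inequality show that a.a.s. the budget is not exhausted.

A.a.s. the ball of radius $2\ell$ around $t$ in $G$ is a tree. Then $t$ is the only vertex within distance $\ell$ of two depth-$\ell$ vertices in different branches. So a.a.s. the algorithm gives no wrong output.

Finally, let $t$ be identifiable. Reveal $F$ by expanding the vertices at distance less than $\ell$ from $t$ in $G_1$, and reveal the bits inside $F$. With probability at least $\zeta-\gamma-o(1)$ we see a fork whose ends are light and have weight at least $z_0$. Fix one such fork. For each end, the search for a plan fails with probability at most $\gamma+o(1)$ by Lemma 6. The plan meets $F$ only in its root, so its other bits are unrevealed, and Find fails with probability at most $\gamma+o(1)$. If both ends are found, we output $\pi(t)$. The success probability is at least $\zeta-5\gamma-o(1)$. □

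## 5 Sublogarithmic Cost Without Subsampling

In this section $G_1=G_2=G$, and we prove the upper bound of Theorem 3. We use a constant number of guards. The ideal procedure is now deterministic and always succeeds.

### 5.1 Trails

Let $\Delta$ be a large constant, and call a vertex *moderate* if its degree lies in $[\Delta,2\Delta]$. By Lemma 1, moderate vertices are light. Let $S=\lceil(\log n)^{\kappa_0}\rceil$.

A *trail* is a path $x_0,\dots,x_S$ of moderate vertices such that, for each $j\ge1$, the only neighbor of $x_j$ with degree $\deg(x_{j-1})$ is $x_{j-1}$. Given $\pi(x_j)$, we obtain $\pi(x_{j-1})$ by querying $x_j$ and all its neighbors. So $\mathcal O(S)$ queries lead from $\pi(x_S)$ to $\pi(x_0)$.

Let $i$ be the largest level with $z_i^{2\tau}\le(3/2)^S$. Then $\log z_i=\Theta(S)$, so $i$ is low and $z_i>K$. A trail is *supported* if two neighbors of $x_S$ have level-$i$ plans.

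**Lemma 8** *For suitable constants $\Delta$ and $\ell$, with probability at least $\zeta-9\gamma-o(1)$ there is a fork of depth $\ell$ such that a supported trail starts at each of its ends.*

*Proof* We work in the branching process, and at first look only at degrees. The degrees of non-root vertices are independent. Their limiting law is $1+\mathrm{Po}(U^*)$, which gives each value in $[\Delta,2\Delta]$ probability $\Theta(\Delta^{-1-\tau})$.

Consider a moderate vertex with a moderate parent. With probability $1-\mathcal O(\Delta^{-\tau})$, none of its children has the degree of its parent. It also has $\Omega(\Delta^{1-\tau})$ moderate children in expectation. If the first event holds and there are three moderate children, keep three of them. Otherwise keep none. The probability $p$ of keeping three tends to $1$ as $\Delta\to\infty$.

Take a fork with moderate ends from Lemma 4, and run this process from an end $x_0$, ignoring the parent of $x_0$. The size of generation $S$, divided by its mean, has variance $\mathcal O(1-p)$. So for large $\Delta$, this generation has at least $2^S$ vertices with probability at least $1-\gamma$.

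For each of these vertices, look at the types of two children. Both lie in $L(z_i)$ with probability $\Omega(z_i^{-2\tau})=\Omega((2/3)^S)$, independently. Hence a.a.s. this happens for some vertex $x_S$. We do not expand these two children, whose degrees in $G$ exceed $2\Delta$ by Lemma 1. The other children of $x_S$ avoid the degree of its parent with probability at least $1-\gamma$. We then have a trail.

We expanded $e^{\mathcal O(S)}$ vertices, each chosen without regard to its own weight. By Lemma 1, a.a.s. all of them have weight at most $\sqrt N$, so Lemma 3 transfers the exploration to $G$. Now apply Lemma 6 to the four selected children, with $F$ the set of all discovered vertices. We lose $\gamma$ for the fork, $2\gamma$ for each trail and $\gamma$ for each plan. □

### 5.2 The Algorithm

Search $G_1$ exhaustively for a structure as in Lemma 8, which takes no queries, and give up if there is none. Its trails, the low levels of its plans and their children lie in $Z(t)$, because

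$$K^{\ell+S+1}\cdot\mathcal O(M)^{D+1}\le N.$$

So the tests are exact, as in Sect. 4.4. For each trail, run Find on the two supporting neighbors, intersect their lists to obtain $\pi(x_S)$, and follow the trail to $\pi(x_0)$. Then finish as in Algorithm 2.

We have $b^{D-i}=\log z_D/\log z_i=\Theta((\log n)^{1-\kappa_0})$. By Lemma 7 and (3), the number of queries is

$$\mathcal O(S)+(\log n)^{(1-\kappa_0)(\kappa+\varepsilon/2)+o(1)}.$$

Since $(1-\kappa_0)\kappa=\kappa_0$, this is at most $(\log n)^{\kappa_0+\varepsilon}$ for large $n$. This proves the upper bound of Theorem 3.

## 6 Lower Bound

We first analyze a game on a tree. We then find such a tree around the target and show that a player of the game can simulate any algorithm.

### 6.1 A Game on a Tree

Take a finite tree with root $t$. Some leaves other than $t$ are *boundary* vertices, and all other vertices are *interior*. Every non-root vertex is either *opaque* or *transparent*. The bits $X_v$ of boundary vertices are fixed and known. The bits of interior vertices and of edges are random, as in Sect. 2.2, and hidden.

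During the game, interior vertices become *exposed*. Initially none is. A vertex is *open* if it or one of its ancestors is exposed.

In a move, the player *plays* a vertex $c$ that has not been played before and whose parent $u$ is not open. The vertex $c$ must be exposed, or be a boundary vertex with $X_c=1$. The parent $u$ becomes exposed if the edge $cu$ is live and, in addition,

- $c$ is transparent, or
- a previously played child of $u$ also has a live edge to $u$.

The player learns whether $u$ became exposed and, if it did, all bits in the subtree rooted at $u$. The goal is to expose $t$.

Put $\alpha_c=1/\lambda$ for opaque $c$ and $\alpha_c=s$ for transparent $c$. For a boundary vertex $x$, let $\varphi(x)$ be the product of $\alpha_c$ over the path from $x$ to $t$, excluding $t$.

**Lemma 9** *A player with at most $q$ moves exposes $t$ with probability at most $q\max_x\varphi(x)$. If $s=1$, then whenever $t$ is exposed we have $\sum_x\varphi(x)\ge1$, where the sum is over the played boundary vertices of depth at most $q$.*

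*Proof* We may assume that the player is deterministic. We claim that every interior vertex $u$ satisfies

$$\Pr[u\text{ is exposed}]\le\sum_{c\text{ child of }u}\alpha_c\Pr[c\text{ is played}]. \tag{5}$$

Fix all bits except $X_u$ and the bits $Y_{uc}$ of the edges to its children. These have no effect on what the player sees until $u$ is open, and afterwards no child of $u$ can be played. Let $c_1,c_2,\dots$ be the children played when $X_u=0$. For any values of the unfixed bits, the player follows this same sequence, stopping early only if $u$ is exposed.

Let $c_j$ be transparent. It is always played when $X_u=0$, so the probability of $X_u=1$ given that it is played is at most $\sigma$. Thus it exposes $u$ with probability at most $s\Pr[c_j\text{ is played}]$.

Now consider the $j$th opaque child in the sequence. Let $\mu_j$ be the probability that all transparent children $c$ before it have $Y_{uc}=0$. The sequence $\mu_j$ is nonincreasing. This child exposes $u$ with probability $\mu_j\sigma\Pr[J=j]$. It is played with probability

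$$1-\sigma+\sigma\mu_j\Pr[J\ge j]\ \ge\ \mu_j\big(1-\sigma+\sigma\Pr[J\ge j]\big).$$

By the definition of $\lambda$, for every $k\ge1$ we have

$$\sum_{j\le k}\sigma\Pr[J=j]=f_k\le\frac{e_k}\lambda=\frac1\lambda\sum_{j\le k}\big(1-\sigma+\sigma\Pr[J\ge j]\big).$$

By Abel summation, the inequality between the two sums persists when the $j$th terms are multiplied by $\mu_j$. Adding the transparent and the opaque contributions proves (5).

An interior vertex is played only if it is exposed. Iterating (5) therefore gives

$$\Pr[t\text{ is exposed}]\le\sum_x\varphi(x)\Pr[x\text{ is played}]\le q\max_x\varphi(x).$$

If $s=1$, then $\lambda=2$. Every exposed vertex has a played transparent child or two played opaque children. Select such children recursively, starting from $t$. At each selected interior vertex, the values $\alpha_c$ of the selected children sum to $1$. So the values $\varphi(x)$ of the selected leaves sum to $1$. All selected vertices other than $t$ were played, so these leaves are boundary vertices of depth at most $q$. □

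### 6.2 The Tree Around the Target

Let $\kappa^*=\kappa$ if $s<1$, and $\kappa^*=\kappa_0$ if $s=1$. Fix $0<\varepsilon<\min\{1,\kappa^*\}$ and put

$$q=\lfloor(\log n)^{\kappa^*-\varepsilon}\rfloor,\qquad R=\begin{cases}\lceil\kappa\log\log n/\log(1/s)\rceil&\text{if }s<1,\\ q+1&\text{if }s=1.\end{cases}$$

Let $A=K^{2R+2}$ and $y_j=A^{a^j}$, and let $H$ be the largest integer with $y_H\le M$. Then $H=\Theta(\log\log n)$ and

$$a^H=(\log n)^{1-o(1)}/R. \tag{6}$$

**Lemma 10** *A.a.s. $t$ is light and the following hold.*

1. *On every path from $t$ with at most $R$ edges and at most $H$ heavy vertices, all weights are at most $M$. In particular, the path is slim.*
2. *Every heavy vertex of weight at most $M$ has $\Omega(K)$ neighbors of degree one in $G$.*

*Proof* Only $o(n)$ vertices are heavy, so assume that $t$ is light. For the first claim, we show that the $j$th heavy vertex of such a path has weight at most $y_j$. Cut a violating path at its first violation. Its length and the positions of its heavy vertices can be chosen in at most $2^{R+1}$ ways.

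A path $t,v_1,\dots,v_d$ is present with probability at most

$$w_t\cdot\prod_{i<d}\frac{w_{v_i}^2}W\cdot\frac{w_{v_d}}W.$$

Sum over the vertices using Lemma 1. Every light position contributes at most $K$. For $i<j$, the $i$th heavy position contributes at most $Ky_i^{1-\tau}$. The last position contributes at most $Ky_j^{-\tau}$. Since $(1-\tau)\sum_{i=1}^{j-1}a^i=\tau a^j-1$, the product is at most $K^{R+1}/A$. So the expected number of violating paths is at most $(2/K)^{R+1}=o(1)$. Slimness follows from $K^{R+1}M^H\le N$.

For the second claim, every vertex of index above $n/2$ is isolated with probability $\Omega(1)$. These events have pairwise covariance $\mathcal O(1/n)$, so a.a.s. $G$ has $\Omega(n)$ isolated vertices. The same then holds for every $G-v$. Given such a graph $G-v$ with $K<w_v\le M$, the vertex $v$ is adjacent to $\Omega(K)$ of its isolated vertices, except with probability $e^{-\Omega(K)}$. Take a union bound over $v$. □

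Fix $G$ and $t$ satisfying Lemmas 2 and 10. Call a vertex *interior* if it is reached from $t$ by a path with fewer than $R$ edges and fewer than $H$ heavy vertices. The remaining neighbors of interior vertices form the *boundary*. Together they induce a tree $T$ inside $Z(t)$, which we root at $t$. It contains all edges of $G$ that touch an interior vertex.

Heavy interior vertices are opaque, and all other non-root vertices are transparent. A child of an opaque vertex that has degree one in $G$ is a *decoy*. Every opaque vertex has $\Omega(K)$ decoys. From now on, decoys count as neither interior nor boundary, and the game is played on $T$ without them.

**Lemma 11** *On this tree, a player with $q$ moves exposes $t$ with probability $o(1)$.*

*Proof* A boundary vertex $x$ has depth $R$, or its path from $t$ contains $H$ heavy vertices. In the latter case at least $H-1$ of them are opaque.

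Let $s<1$. By (1) and (6), and since $\lambda=a^\kappa$,

$$\varphi(x)\le\max\{s^R,\lambda^{1-H}\}\le(\log n)^{-\kappa+o(1)}.$$

The first part of Lemma 9 applies.

Let $s=1$. Every boundary vertex of depth at most $q$ has $\varphi(x)\le2^{1-H}$. By (6),

$$2^H=(\log n)^{(1-\kappa_0+\varepsilon)\kappa-o(1)}\ge(\log n)^{\kappa_0}.$$

So $q\,2^{1-H}<1$, and by the second part of Lemma 9 the player never wins. □

### 6.3 Simulating an Algorithm

An algorithm sees slightly more than the player. The list of an opaque vertex may contain its parent, and the length of the list depends on whether it does. The decoys hide both effects.

**Lemma 12** *Consider an algorithm that knows $G$, $G_1$, $t$ and the pseudonyms of all vertices of $V_2$ with weight above $N$. Let it make at most $n^{1-\varepsilon}$ jumps and arbitrarily many list queries. The probability that one of its first $q$ list queries in $Z(t)$ is a query of $t$ is $o(1)$, uniformly over all such algorithms.*

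*Proof* A.a.s. $|V_2|=\Omega(n)$. Since $|T|\le N^3$, a.a.s. no jump lands in $T$, and we may answer jumps uniformly from $V_2\setminus T$. We may also assume that no list query is repeated. Unseen pseudonyms are guessed with probability zero. We stop after $q$ queries in $T$.

Condition on $G_1$, on the bits and pseudonyms of all vertices that are neither interior nor decoys, and on the bits of all edges outside $T$. Give this information to the player. It determines the input of the algorithm, the law of the jumps, and the lists of all vertices outside $T$. The player draws all other pseudonyms when they are first needed, and samples the decoys of a vertex when that vertex is queried.

The simulation maintains that every queried vertex of $T$ is open, a boundary vertex, or a decoy. A query of a decoy is answered with the pseudonym of its parent. Suppose that another vertex $v\ne t$ of $T$ is queried, and let $u$ be its parent. If $u$ is not open, then $v$ is exposed or on the boundary, and the player plays $v$. There are now three cases.

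1. The vertex $u$ is open. The player knows all relevant bits and answers truthfully.
2. The vertex $u$ is not open and $v$ is transparent. Then $vu$ is not live, and the player again answers truthfully.
3. The vertex $u$ is not open and $v$ is opaque. The player knows the bits below $v$, but may not know whether $vu$ is live.

In the third case, let $v$ have $d$ decoys. The player samples $Q\sim\mathrm{Bin}(d,s)$. It reports the non-decoy children of $v$ that have live edges to $v$, together with $Q+1$ fresh pseudonyms. It privately selects one of the fresh pseudonyms uniformly as the *spare* of $v$, and treats the others as decoys.

If $u$ later becomes open, the player learns whether $vu$ is live. If it is, the spare becomes $\pi(u)$. Otherwise the spare becomes one more decoy. If the algorithm queries the spare while $u$ is not open, we *abort*.

We compare this with the true execution. Suppose that $vu$ is live in the third case. Then $\pi(u)$ has not appeared before. Indeed, the parent of $u$, if there is one, is not open and so has not been queried. An earlier query of a child with a live edge to $u$ would mean that $u$ is exposed by now. Hence the true answer contains the known children, $\mathrm{Bin}(d,s)$ fresh decoys and the fresh pseudonym $\pi(u)$. This is exactly the simulated distribution. The argument also shows that at most one spare is assigned to $u$. Moreover, the three cases show that an interior vertex which is not open can appear in an answer only as a spare. So the invariant holds until we abort.

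Suppose instead that $vu$ is not live, which requires $s<1$. Then the simulation uses $Q+1$ decoys where the true execution uses $Q$. The binomial law is unimodal, so the total variation distance between the two is $\max_j\Pr[Q=j]=\mathcal O(K^{-1/2})$. Coupling step by step, the two executions agree until the end or an abort, except with probability $\mathcal O(qK^{-1/2})=o(1)$.

It remains to bound the probability of an abort. Except with probability $qe^{-\Omega(K)}$, all sampled values $Q$ are $\Omega(K)$. While $u$ is not open, no answer depends on which fresh pseudonym of $v$ is the spare. Given the history, the spare is therefore uniform among those not yet queried. Since $q=o(K)$, we abort with probability $\mathcal O(q/K)+o(1)=o(1)$.

If the simulated algorithm queries $t$ without an abort, then $t$ is open and hence exposed. The player has made at most $q$ moves, so Lemma 11 completes the proof. □

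*Proof of Theorem 2 and of the lower bound in Theorem 3* We may assume $\varepsilon<\min\{1,\kappa^*\}$. A.a.s. all seeds have index $\mathcal O(n^{1-\varepsilon})$ and hence weight above $N$. Let the algorithm finish by querying its outputs. It then makes at most $2g(\log n)^{\kappa^*-\varepsilon}$ queries after receiving the targets.

Call a target *separated* if its zone contains no vertex queried in advance and meets the zone of no other target. By Lemma 2 and the symmetry of zones, a given target fails to be separated with probability at most

$$(n^{1-\varepsilon}N^3+gN^6)/n+o(1)=o(1).$$

The zones of separated targets are disjoint. So only $o(g)$ of them receive more than $(\log n)^{\kappa^*-\varepsilon/2}$ list queries.

Finally, apply Lemma 12 with $\varepsilon/2$ to each target, treating the other targets as internal randomness of the algorithm. The probability that this target is identified while its zone receives at most $(\log n)^{\kappa^*-\varepsilon/2}$ list queries is $o(1)$. Summing over the targets proves the claim. □

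## 7 Conclusion

We determined the number of friend lists needed to find one user in a subsampled power-law network, up to a factor $(\log n)^{o(1)}$. The exponent depends only on $\beta$ and on the subsampling of the anonymized graph. It does not improve with $n^{1-\varepsilon}$ seeds, with a crawl of that size, or with exact knowledge of the underlying network. In this model, a limit on API calls protects a typical user only if it is polylogarithmic in the size of the network.

Three questions remain open. When $\kappa<1$ and $s<1$, we do not know whether the one-time cost of $\mathcal O(\log n)$ queries is necessary. When $G_2=G$ but $G_1$ is subsampled, our results only place the exponent between $\kappa_0$ and $\kappa$. Finally, we have not determined the number of list queries needed without seeds.
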